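\documentclass[a4paper]{scrartcl}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\reach}{reach}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\begin{document}
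\title{Fitting Spherical Gaussian Mixtures within a Constant per Coordinate,
for Any Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fitting a mixture of $K$ spherical Gaussians, with unknown weights, means and
variances, to $n$ arbitrary points in $\IR^d$. The usual heuristics are EM for the likelihood (MLE)
and Classification EM \cite{CG92} for the complete-data likelihood (CMLE). Neither has an
approximation guarantee. Bl\"omer, Brauer and Bujna \cite{BBB16} approximate CMLE solutions with
balanced clusters, in time exponential in $K$.

We give a deterministic algorithm that runs in polynomial time when both $K$ and $d$ are part of
the input. It returns at most $K$ components, and its negative log-likelihood exceeds the optimum
by $\bigO(nd)$, both for CMLE and for MLE. In other words, it approximates the likelihood per
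coordinate itself, rather than its logarithm, within an absolute constant factor. Nothing is
assumed about balance, separation, the spread of the data or the ratios of the variances. Unless
$\mathrm{P}=\mathrm{NP}$, this error is optimal up to the constant.

The main step is a structure theorem. At constant cost per coordinate, and without increasing the
number of components, every clustering can be changed so that it meets a fixed hierarchical
decomposition of the data through small interfaces.
\end{abstract}

\section{Preliminaries}

We first define the two objective functions and discuss how to measure the error. Then we rewrite
the complete-data likelihood in terms of radii and cluster sizes. Throughout, $\bigO(\cdot)$ hides
absolute constants only, and a \emph{power of two} is one of $1,2,4,\dots$

\subsection{The Two Likelihoods}

An instance consists of a set $X\subset\mathbb{Q}^d$ of $n$ points, an integer $1\le K\le n$, and
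a rational number $\sigma_0^2>0$. A \emph{mixture} is a list
$\theta=\{(w_k,\mu_k,\sigma_k^2)\}_k$ of at most $K$ spherical Gaussians with
$\sigma_k^2\ge\sigma_0^2$ and with positive weights that sum to one. Some lower bound on the
variances is necessary, since otherwise a component can collapse onto a point and make the
likelihood unbounded. The bound $\sigma_0$ may be exponentially small.

\begin{problem}[CMLE and MLE]
Find a mixture $\theta$ that minimizes, respectively,
\[
\cL_X(\theta)=-\sum_{x\in X}\ln\max_k w_k\,\cN_d(x|\mu_k,\sigma_k^2)
\qquad\text{or}\qquad
\cL^{\mix}_X(\theta)=-\sum_{x\in X}\ln\sum_k w_k\,\cN_d(x|\mu_k,\sigma_k^2)\ .
\]
The infima are denoted by $\OPT(X,K)$ and $\OPT^{\mix}(X,K)$.
\end{problem}

Comparing a sum with its largest term gives
\begin{equation}\label{eq:trivial}
\cL^{\mix}_X(\theta)\le\cL_X(\theta)\le\cL^{\mix}_X(\theta)+n\ln K\ .
\end{equation}

\subsection{Additive Error and Earlier Guarantees}

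Changing the unit of length adds the same multiple of $nd$ to the cost of every mixture. Hence
ratios of costs depend on the unit, while differences do not. An additive error $\gamma nd$ means
that the $nd$-th root of the likelihood is within a factor $e^{\gamma}$ of its optimum. For
components with uniform weights and one common unrestricted variance, this amounts to a
constant-factor approximation of $K$-means. In contrast, the optimal cost can be of order
$nd\ln\Delta$, where $\Delta$ is the spread of the data. A relative error $\varepsilon$ in the cost
may then lose a factor $\Delta^{\Theta(\varepsilon)}$ per coordinate.

Arora and Kannan \cite{AK05} approximate the hard-clustering likelihood of arbitrary data when all
components have the same variance. For unequal variances, \cite{BBB16} obtain relative error
$\varepsilon$ in time exponential in $K$, assuming a minimum distance between the points and
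balanced clusters. The coresets of \cite{LFKF18,FKW19} reduce the number of points, but do not give
an algorithm that is polynomial in $K$ and $d$. The CMLE objective is also minimized heuristically
under the name cross-entropy clustering \cite{TS14}. Tosh and Dasgupta \cite{TD18} prove hardness
results for spherical MLE. We know of no earlier polynomial-time algorithm with additive error
$\bigO(nd)$ for unequal variances.

\subsection{Radii and Cluster Sizes}

We choose the unit of length so that $2d\sigma_0^2=1$. Squared distances remain rational. Let
$\Delta=2+\max_{x,y\in X}\norm{x-y}$, and write $B(z,R)=\{x\in X:\norm{x-z}\le R\}$. The
\emph{radius} of a Gaussian is $r=\sigma\sqrt{2d}\ge1$. With $\kappa=\frac{nd}{2}\ln\frac{\pi}{d}$
we have
\[
-\ln\cN_d(x|\mu,\sigma^2)=\frac{\kappa}{n}+d\left(\ln r+\frac{\norm{x-\mu}^2}{r^2}\right).
\]

\begin{definition}
The \emph{center} $c_C$ of a nonempty set $C\subseteq X$ is a point $c\in C$ that minimizes
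$\sum_{x\in C}\norm{x-c}^2$. Its \emph{radius} $r_C$ is the least power of two with
\begin{equation}\label{eq:radius}
\sum_{x\in C}\norm{x-c_C}^2\le\tfrac12\abs{C}\,r_C^2\ .
\end{equation}
For a partition $\cC$ of $X$, let
\[
\Ent(\cC)=\sum_{C\in\cC}\abs{C}\ln\frac{n}{\abs{C}}\ ,\qquad
\val(\cC)=d\sum_{C\in\cC}\abs{C}\ln r_C+\Ent(\cC)\ .
\]
A \emph{component} is a triple $f=(c_f,r_f,s_f)$ that consists of a center $c_f\in X$, a radius
$r_f$ and a size $s_f\le2n$, where $r_f$ and $s_f$ are powers of two.
\end{definition}

Note that $r_C\le4\Delta$, and that $\abs{B(c_C,r_C)}\ge\abs{C}/2$ by Markov's inequality. Merging
clusters does not increase $\Ent$.

\begin{lemma}\label{lem:discrete}
\begin{enumerate}
\item[(a)] Some partition $\cC_0$ into at most $K$ clusters has
$\kappa+\val(\cC_0)\le\OPT(X,K)+2nd$.
\item[(b)] Every nonempty set $F$ of at most $K$ components defines a mixture $\theta$ with
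\[
\cL_X(\theta)\le\kappa+\sum_{f\in F}s_f+\sum_{x\in X}\min_{f\in F}
\left(d\ln r_f+d\,\frac{\norm{x-c_f}^2}{r_f^2}+\ln\frac{n}{s_f}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take any mixture and assign each point to its most likely Gaussian. Let $C$ be the cluster of
a Gaussian with mean $\mu$ and radius $r$, and let $S$ be the average of $\norm{x-\mu}^2$ over $C$.
The average of $\sum_{x\in C}\norm{x-c}^2$ over $c\in C$ is at most $2\abs{C}S$. Hence
$r_C\le\max\{1,4\sqrt S\}$, and so $\ln r_C\le\ln4+\ln r+S/r^2$. By Gibbs' inequality, the weights
contribute at least $\Ent$ of the partition to the cost. As there are finitely many partitions, the
bound passes to the infimum.

(b) Use the weights $s_f/s$, where $s=\sum_fs_f$, and note that $n\ln(s/n)\le s$.
\end{proof}

\section{Main Results (Theorems \ref{thm:main}, \ref{thm:soft} and \ref{thm:hard})}

\begin{theorem}\label{thm:main}
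There are an absolute constant $\gamma$ and a deterministic algorithm which, given any instance,
computes a mixture $\theta$ of at most $K$ spherical Gaussians with
\[
\cL_X(\theta)\le\OPT(X,K)+\gamma\,nd\ .
\]
The running time is polynomial in the length of the input. The degree of the polynomial does not
depend on $K$ or $d$.
\end{theorem}

If $K$ is large compared to $2^d$, then \eqref{eq:trivial} is too weak to transfer this guarantee
to MLE. However, the two optima are close for every $K$.

\begin{theorem}\label{thm:soft}
Every instance satisfies $\OPT(X,K)\le\OPT^{\mix}(X,K)+n(\ln d+4)$.
\end{theorem}

Together with $\cL^{\mix}_X\le\cL_X$, this gives the following.

\begin{corollary}
The mixture computed in Theorem~\ref{thm:main} satisfies
\[
\cL^{\mix}_X(\theta)\le\OPT^{\mix}(X,K)+(\gamma+4)\,nd\ .
\]
\end{corollary}

\begin{theorem}\label{thm:hard}
There is a constant $\gamma_0>0$ such that it is NP-hard to approximate $\OPT(X,K)$, and also
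$\OPT^{\mix}(X,K)$, within an additive error $\gamma_0\,nd$.
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the best error achievable in polynomial time is of order $d$
per point for both problems. Our constant $\gamma$ and the degree of the running time are large,
and we have not tried to optimize them.

\section{Proof of Theorem~\ref{thm:main}}

The proof has the following parts.
\begin{itemize}
\item In Section~\ref{sec:tree} we decompose $X$ hierarchically, taking dense balls first as in
\cite{CKMN01}. Whenever the decomposition cuts a neighborhood, the number of points nearby doubles.
After shifting the scales as in \cite{HM85}, at most $n/(2\tau)$ nodes take part in cutting
neighborhoods of $\tau$ or more points. These cuts can be repaired with one extra component per
node.
\item In Section~\ref{sec:dp} we state the algorithm. It is a dynamic program over solutions with
small interfaces, in the spirit of \cite{Aro98}. The remaining sections are analysis only.
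\item In Section~\ref{sec:merge} we find a threshold $\tau$ at which cheap merges pay for the extra
components, while all but a few small clusters are isolated. Removing surplus centers, and
exploiting instances in which no center is cheap to remove, are ideas known from $k$-median
\cite{ABS10,LS16,CGLSS25}.
\item An isolated cluster may still have remote points that lie among other clusters. In
Section~\ref{sec:inflate} we choose a few clusters whose radii we increase so that they can take
over such points.
\item In Sections~\ref{sec:plan} and \ref{sec:cost} we assemble a solution that the dynamic program
considers, and we bound its cost.
\end{itemize}
We assume $n\ge16$. Smaller instances are solved by trying all partitions.

\subsection{Build a Tree from Dense Balls}\label{sec:tree}

For a power of two $R$, scan the points $z\in X$ in order of non-increasing $\abs{B(z,R)}$. Keep
$z$ if its distance to every point kept so far exceeds $5R$, and let $Z(R)$ be the set of kept
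points. For every $z\in X$ we can fix a point $\pi_R(z)\in Z(R)$ with
\[
\norm{z-\pi_R(z)}\le5R\qquad\text{and}\qquad\abs{B(\pi_R(z),R)}\ge\abs{B(z,R)}\ .
\]
Let $M=2^{24}$. For an \emph{offset} $o\in\{0,\dots,23\}$, put $R_i=2^oM^i$ for
$0\le i\le I\coloneqq10\lceil\log_2(n\Delta)\rceil$. Define $a_0(x)=\pi_{R_0}(x)$ and
$a_i(x)=\pi_{R_i}(a_{i-1}(x))$.

The \emph{nodes} of level $i$ are the pairs $v=(i,z)$ with $z\in a_i(X)$. We write $z_v=z$ and
$R_v=R_i$, and we call $X_v=\{x:a_i(x)=z\}$ the \emph{cell} of $v$. The parent of $v$ is
$v^+=(i+1,\pi_{R_{i+1}}(z))$. A level with $R_i\ge\Delta$ has a single node, so we obtain a tree.
Summing a geometric series gives
\begin{equation}\label{eq:cell}
X_v\subseteq B(z_v,6R_v)\ .
\end{equation}
A node counts as one of its own ancestors.

\begin{definition}
The \emph{neighborhood} of a node $u$ is $N(u)=B(z_u,20R_u)$. A node $u$ is \emph{cut} if it is not
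the root and $N(u)\not\subseteq X_{u^+}$. Given $\tau\ge1$, a node $v$ is \emph{crowded} if there
is another node $v'$ of the same level such that $\norm{z_v-z_{v'}}\le12R_v$ and both $B(z_v,R_v)$
and $B(z_{v'},R_v)$ contain at least $\tau$ points.
\end{definition}

We have $N(u)\subseteq N(u^+)$, and $B(x,14R_u)\subseteq N(u)$ for all $x\in X_u$.

\begin{lemma}[cuts]\label{lem:cut}
Let $u$ be cut. Then $\abs{N(u^+)}\ge2\abs{N(u)}$, and at most $4^d$ cells of the level of $u^+$
meet $N(u)$. If $\abs{N(u)}\ge\tau$, then the nodes of all these cells are crowded.
\end{lemma}
\begin{proof}
Let $u$ have level $i$, let $v$ have level $i+1$, and let $x\in X_v\cap N(u)$. By \eqref{eq:cell}
we have $\norm{a_i(x)-z_u}\le26R_i$, and hence $B(a_i(x),R_{i+1})\supseteq N(u)$. Since
$z_v=\pi_{R_{i+1}}(a_i(x))$, it follows that
\[
\abs{B(z_v,R_{i+1})}\ge\abs{N(u)}\qquad\text{and}\qquad\norm{z_v-z_u}\le6R_{i+1}\ .
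\]
There are at least two such nodes $v$, and one of them is $u^+$. The pairwise distances of their
points $z_v$ lie in $(5R_{i+1},12R_{i+1}]$. So the balls $B(z_v,R_{i+1})$ are disjoint subsets of
$N(u^+)$. This gives the first and the last claim. Comparing volumes bounds the number of these
nodes by $(8.5/2.5)^d\le4^d$.
\end{proof}

Next, we use density nets as in \cite{CDG06}. For $0<t\le n$, let $\rho_t(x)$ be the least
$\rho\ge0$ with $\abs{B(x,\rho)}\ge t$. Scan $X$ in order of non-decreasing $\rho_t$, and keep $x$
if $B(x,\rho_t(x))$ is disjoint from the corresponding balls of the points kept so far. The
resulting set $Y(t)$ has at most $n/t$ points. For every $x\in X$ there is a $y\in Y(t)$ with
\begin{equation}\label{eq:net}
\rho_t(y)\le\rho_t(x)\qquad\text{and}\qquad\norm{x-y}\le2\rho_t(x)\ .
\end{equation}

\begin{lemma}[few crowded nodes]\label{lem:crowded}
For every $\tau\ge1$ there is an offset for which at most $n/(2\tau)$ nodes are crowded.
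\end{lemma}
\begin{proof}
If $\tau>n$, then no node is crowded. Otherwise, order $Y(\tau)$ by farthest-first traversal
\cite{Gon85}. Let $\delta(y)$ be the distance from $y$ to the set of its predecessors, with
$\delta=\infty$ for the first point. For every $\rho>0$, the points with $\delta>\rho$ are more
than $\rho$ apart, and every point of $Y(\tau)$ is within distance $\rho$ of one of them.

For a power of two $R$, let $A(R)$ consist of those $z\in Z(R)$ with $\abs{B(z,R)}\ge\tau$ that
have another such point within distance $12R$. Fix one such point as the \emph{partner} of $z$. The
partner also lies in $A(R)$. By \eqref{eq:net}, each $z\in A(R)$ is within distance $2.5R$ of a
point $p(z)\in Y(\tau)$ with $\delta(p(z))>R/2$. The map $p$ is injective, because the points of
$Z(R)$ are more than $5R$ apart.

Call $z$ \emph{early} if $\delta(p(z))>29R$. Two early points are more than $24R$ apart. So the
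partners of early points are distinct and not early. Therefore, at least half of all $z\in A(R)$
satisfy $R/2<\delta(p(z))\le29R$. A fixed value of $\delta$ lies in this range for at most six
powers of two $R$. Hence $\sum_R\abs{A(R)}\le12n/\tau$. Every $R$ belongs to just one of the $24$
offsets, and the claim follows by averaging.
\end{proof}

\subsection{Compute the Best Plan by Dynamic Programming}\label{sec:dp}

Fix an offset and a power of two $\tau\le2n$. From now on, components have radius at most $R_I$, so
there are polynomially many of them. Put
\[
\beta_*=\lceil\log_2\log_2n\rceil\ ,\qquad\lambda=2^{\beta_*}\ ,\qquad t=\tau/\lambda\ .
\]
For $i\ge2$, let
\[
Y_i=\bigl\{y\in Y(t):\ \rho_t(y)\le R_i\ \text{ and }\ \abs{B(y,R_{i-2})}<\tau\bigr\}\ .
\]
The \emph{list} of a node $v$ of level $i\ge2$ is $Y_i\cap B(z_v,34R_i)$, provided that this set
has at most $\beta_*^3\lambda$ points. In all other cases the list is empty. A component is
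\emph{local} at $v$ if its center is on the list of $v$ and its radius lies in
$[M^{-2\lambda}R_v,R_v]$. Finally, let
\[
\varphi(v,f)=\ln r_f+\max_{x\in X_v}\frac{\norm{x-c_f}^2}{r_f^2}\ ,\qquad
\cost(v,f)=d\,\varphi(v,f)+\ln\frac{n}{s_f}\ .
\]

\begin{definition}[plan]
A set of components is \emph{admissible} at $v$ if it consists of at most four arbitrary components
and at most $\beta_*^3$ components that are local at $v$. A \emph{plan} assigns an admissible set
$S_v$ to every node $v$. An \emph{opening} is a pair $(v,f)$ with $f\in S_v\setminus S_{v^+}$,
where $S_{v^+}=\emptyset$ for the root. The cost of the plan is
\[
\sum_{\text{openings }(v,f)}s_f\ +\ \sum_{x\in X}\min\{\cost(v,f):\ x\in X_v,\ f\in S_v\}\ .
\]
\end{definition}

\begin{lemma}\label{lem:dp}
Among the plans with at most $K$ openings, one whose cost is within $n$ of the minimum can be found
in polynomial time.
\end{lemma}
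\begin{proof}
Replace each $\cost(v,f)$ by a rational upper bound with error at most one and with fixed
denominator. At every node there are $\lambda^{\bigO(1)}$ local components. Hence there are
$2^{\bigO(\beta_*^4)}=n^{o(1)}$ choices for the local part of an admissible set, and polynomially
many admissible sets.

Let $S$ be admissible at $v$, let $a$ be $\infty$ or one of the values $\cost(u,f)$, and let
$0\le k\le K$. Let $T[v,S,a,k]$ be the least total cost of the points of $X_v$ and of the openings
strictly below $v$, subject to three conditions: $S_v=S$, there are at most $k$ such openings, and
each point pays either $a$ or the cost of a component in the subtree of $v$.

Put $a'=\min\{a,\min_{f\in S}\cost(v,f)\}$. At level $0$ the entry is $\abs{X_v}a'$. At higher
levels, each child $v_j$ chooses an admissible set $S_j$ and a number $k_j$. It uses
$\abs{S_j\setminus S}+k_j$ openings and pays $\sum_{f\in S_j\setminus S}s_f+T[v_j,S_j,a',k_j]$. The
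budget $k$ is divided among the children by the usual knapsack recursion. At the root $v$ we
minimize $\sum_{f\in S}s_f+T[v,S,\infty,K-\abs{S}]$.
\end{proof}

The algorithm applies Lemma~\ref{lem:dp} to all $24$ offsets and all powers of two $\tau\le2n$. It
takes the cheapest plan found, which uses at most $K$ distinct components, and returns the mixture
given by Lemma~\ref{lem:discrete}(b). By Lemma~\ref{lem:discrete}(a), Theorem~\ref{thm:main}
follows from the next statement.

\begin{theorem}[structure theorem]\label{thm:structure}
For every partition $\cC_0$ of $X$ into at most $K$ clusters, there are an offset, a power of two
$\tau\le2n$, and a plan with at most $K$ openings whose cost is at most $\val(\cC_0)+\bigO(nd)$.
\end{theorem}

We prove it in the rest of this section.

\subsection{Free Components by Merging Clusters}\label{sec:merge}

\begin{definition}
Let $\reach_\tau(C)=r_C\,M^{10\tau/\abs{C}}$. Two distinct clusters $C,C'$ are
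\emph{$\tau$-close} if
\[
\max\{r_C,\ r_{C'},\ \norm{c_C-c_{C'}}\}\le\min\{\reach_\tau(C),\ \reach_\tau(C')\}\ .
\]
\end{definition}

\begin{lemma}\label{lem:merge}
There are a power of two $\tau\le2n$, an offset, a partition $\cC$ and a set $\cE\subseteq\cC$ such
that
\begin{enumerate}
\item[(a)] $\val(\cC)\le\val(\cC_0)+\bigO(nd)$;
\item[(b)] the number of crowded nodes is at most $\min\{n/(2\tau),\ K-\abs{\cC}\}$;
\item[(c)] $\abs{\cE}\le3n/\tau$, and no two clusters of $\cC\setminus\cE$ are $\tau$-close.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu(\tau)$ be the size of a maximum matching of $\tau$-close pairs in $\cC_0$. Choose the
largest power of two $\tau\le2n$ with $\nu(\tau)<n/\tau$. It exists because $\nu(1)\le n/2$. Take
the offset from Lemma~\ref{lem:crowded}. If $\tau>n$, then there are no close pairs and no crowded
nodes, and we let $\cC=\cC_0$ and $\cE=\emptyset$.

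Otherwise, $\nu(2\tau)\ge n/(2\tau)$. We obtain $\cC$ by merging
$\lceil n/(2\tau)\rceil\le n/\tau$ disjoint $2\tau$-close pairs. This gives (b).

Let $C,C'$ be a merged pair, and let $D=\max\{r_C,r_{C'},\norm{c_C-c_{C'}}\}$. The average of
$\norm{x-c_C}^2$ over $C\cup C'$ is at most $3D^2$, so $r_{C\cup C'}\le5D$. Hence the merge
increases $\val$ by at most
\[
d\left(\abs{C}\ln\frac{5D}{r_C}+\abs{C'}\ln\frac{5D}{r_{C'}}\right)
\le d\,\bigl((\abs{C}+\abs{C'})\ln5+40\,\tau\ln M\bigr)\ .
\]
Summing over the pairs gives (a).

For (c), fix a maximum matching of $\tau$-close pairs in $\cC_0$. Let $\cE$ consist of the newly
formed clusters and of the remaining clusters that are covered by this matching.
\end{proof}

From now on $\tau$, the offset, $\cC$ and $\cE$ are fixed, and we write $\reach$ for
$\reach_\tau$. We also fix an order of $\cC$ by non-increasing radius.

\subsection{Choose the Clusters to Inflate}\label{sec:inflate}

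A node $u$ is \emph{bad} if it is cut and $\abs{N(u)}<\tau$. We write $\bar u$ for the lowest
ancestor of $u$ that is not bad. We write $\ell(u)$ for the difference between the levels of
$\bar u$ and $u$.

A cluster $C$ is \emph{present} at $u$ if $c_C\in X_u$ and $r_C\le R_u$. In this case $C$ is
present at all ancestors of $u$, and $\abs{N(u)}\ge\abs{C}/2$. By Lemma~\ref{lem:cut}, the size of
the neighborhood at least doubles after each bad node. So $C$ is present at no more than
\[
\beta(C)\coloneqq\max\{0,\lceil\log_2(2\tau/\abs{C})\rceil\}
\]
bad nodes. We record that
\begin{equation}\label{eq:beta}
\beta(C)\le2\tau/\abs{C}\ ,\qquad\text{and}\qquad
\ell(u)\le\beta(C)\ \text{ whenever $C$ is present at $u$}\ .
\end{equation}

A cluster $C$ is \emph{medium} if $1\le\beta(C)\le\beta_*$. Then $\abs{C}\ge2t$, and so
$\rho_t(c_C)\le r_C$. By \eqref{eq:net} we can fix a point $y_C\in Y(t)$ with $\rho_t(y_C)\le r_C$
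and $\norm{y_C-c_C}\le2r_C$. For all other clusters we let $y_C=c_C$.

\begin{definition}
Let $C$ be medium. A level $i\ge2$ is \emph{critical} for $C$ if $r_C\le R_{i-2}$ and $C$ is
present at a bad node of level $i-2$, $i-1$ or $i$. A \emph{rival} of $C$ at a critical level $i$
is a cluster $C'$ that precedes $C$ in the order and satisfies
\[
\beta(C')=\beta(C)\ ,\qquad r_{C'}\le R_i\ ,\qquad\norm{c_C-c_{C'}}\le132R_i\ .
\]
A critical level is \emph{congested} for $C$ if $C$ has at least $\beta_*^2$ rivals there.
Otherwise it is \emph{quiet} for $C$.
\end{definition}

A medium cluster $C$ has at most $3\beta(C)$ critical levels.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item[(a)] If $i$ is critical for $C$, then $y_C\in Y_i$.
\item[(b)] A ball of radius $66R_i$ contains the centers of at most $\beta_*^3$ clusters for which
$i$ is quiet.
\end{enumerate}
\end{lemma}
\begin{proof}
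(a) Let $u$ be the node of level $i-2$ with $c_C\in X_u$. It has a bad ancestor, so
$\abs{N(u)}<\tau$. Moreover, $B(y_C,R_{i-2})\subseteq B(c_C,3R_{i-2})\subseteq N(u)$ and
$\rho_t(y_C)\le r_C\le R_i$.

(b) Among such clusters with a given value of $\beta$, the last one in the order has all the others
as rivals. So each of the $\beta_*$ values is taken at most $\beta_*^2$ times.
\end{proof}

\begin{lemma}\label{lem:inflate}
There is a set $\cI$ with $\cE\subseteq\cI\subseteq\cC$ and
$\sum_{C\in\cI}\abs{C}\beta(C)\le15n$ such that every medium cluster $C\notin\cI$ has the following
properties.
\begin{enumerate}
\item[(a)] At each congested level, $C$ has a rival in $\cI$.
\item[(b)] At each quiet level $i$, we have $\abs{Y_i\cap B(c_C,66R_i)}\le\beta_*^3\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:beta}, the clusters of $\cE$ contribute at most $6n$ to the sum.

Mark each medium cluster $C$ independently with probability $1/\beta(C)$. Call $C$ \emph{unlucky}
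if it has no marked rival at some congested level. With $b=\beta(C)$, this has probability at most
$3b\,e^{-\beta_*^2/b}\le3b\,e^{-b}\le2/b$. So the marked and the unlucky clusters together
contribute at most $3n$ in expectation. Fix an outcome in which they contribute at most $3n$, and
add them to $\cI$. This ensures (a).

Call a pair $(C,i)$ \emph{rich} if $i$ is quiet for $C$ and the inequality in (b) fails. We count
the triples $(C,i,y)$ in which $(C,i)$ is rich and $y\in Y_i\cap B(c_C,66R_i)$. For such a triple,
$B(y,R_{i+1})$ contains more than $\lambda$ of the disjoint balls $B(y',\rho_t(y'))$ with
$y'\in Y_i$. Therefore
\[
\abs{B(y,R_{i-2})}<\tau=\lambda t\le\abs{B(y,R_{i+1})}\ .
\]
So each $y$ occurs with at most three levels $i$. By Lemma~\ref{lem:critical}(b), it occurs with at
most $\beta_*^3$ clusters per level. Hence there are at most
$3\beta_*^3\abs{Y(t)}\le3\beta_*^3\lambda n/\tau$ triples, and at most $3n/\tau$ rich pairs. We add
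the clusters of these pairs to $\cI$. By \eqref{eq:beta}, they contribute at most $6n$.
\end{proof}

We now \emph{inflate} the clusters of $\cI$. That is, we put $r^*_C=M^{2\beta(C)}r_C$ for
$C\in\cI$, and $r^*_C=r_C$ for $C\notin\cI$.

\subsection{Construct the Plan}\label{sec:plan}

Each cluster $C$ gets a component $f_C$ with center $y_C$ and radius $r^*_C$. Each crowded node $v$
gets an \emph{extra} component with center $z_v$ and radius $R_v$. By Lemma~\ref{lem:merge}(b),
these are at most $K$ components. Their sizes affect neither $\varphi$ nor admissibility, and we
choose them in Section~\ref{sec:cost}.

The \emph{leader} of a node $v$ is the cluster with the largest $r^*_C$ among those with
$c_C\in X_v$ and $r^*_C\le R_v$, where ties are broken by the fixed order. The \emph{owner} of $v$
is the first cluster outside $\cI$ that is present at $v$. Initially, $S_v$ consists of the extra
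component of $v$, the component of its leader and the component of its owner, as far as these
exist.

To \emph{serve} a point $x$ means to choose a node $v$ with $x\in X_v$ and a component $f\in S_v$.
We then write $\varphi_x=\varphi(v,f)$. All nodes used below have level at most
$\log_2\Delta+3\max_C\beta(C)+4<I$, so the ancestors that we need exist.

\begin{lemma}[serving through a cluster]\label{lem:serve}
Let $C$ be present at $u$, and let $R=M^{\ell(u)+1}R_u$. All points $x\in N(u)$ can be served,
using at most $4^d$ components in total, such that
\[
\varphi_x\le
\begin{cases}
\ln R+36&\text{if $\bar u$ is cut,}\\
\ln\max\{R,r^*_C\}+\bigO\bigl(1+(R/r^*_C)^2\bigr)&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Note that $N(u)\subseteq N(\bar u)$ and $R=R_{\bar u^+}$. If $\bar u$ is cut, then
$\abs{N(\bar u)}\ge\tau$, because $\bar u$ is not bad. By Lemma~\ref{lem:cut}, the set $N(\bar u)$
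is covered by the cells of at most $4^d$ crowded nodes of the next level. We use their extra
components and apply \eqref{eq:cell}.

Otherwise, $N(u)\subseteq X_{\bar u^+}$. Let $v$ be the lowest ancestor of $\bar u^+$ with
$R_v\ge r^*_C$. Then $R_v\le\max\{R,Mr^*_C\}$. Since $C$ is a candidate for the leader of $v$, the
leader exists, and its component has radius in $[r^*_C,R_v]$. The center of this component is
within distance $14R_v$ of every point of $X_v$. We serve all of $N(u)$ by it.
\end{proof}

The \emph{home} of a point $x\in C$ is the lowest node $u$ with $c_C\in X_u$ and
$R_u\ge\max\{r_C,\norm{x-c_C}\}$. So $C$ is present at $u$, and $x\in N(u)$. Put
$\omega(x)=R_u/r_C$. Since $R_u\le M\max\{r_C,\norm{x-c_C}\}$, inequality \eqref{eq:radius} yields
\begin{equation}\label{eq:omega}
1\le\omega(x)\le M\sqrt n\le M^{\lambda+1}\qquad\text{and}\qquad
\sum_{x\in X}\omega(x)^2\le2M^2n\ .
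\end{equation}

Let $x\in C$ have home $u$. We serve $x$ by the first of three rules that applies.

\medskip\noindent\textbf{Rule 1.}
If $\bar u$ is cut, or $\ell(u)=0$, or $C\in\cI$, apply Lemma~\ref{lem:serve} to $C$ and $u$.

\medskip
Suppose that Rule 1 does not apply. Then $N(u)\subseteq X_{\bar u^+}$, and $u$ has an owner $H$
with $r_C\le r_H\le R_u$. Let $b=\beta(H)$. By \eqref{eq:beta}, $1\le\ell(u)\le b$. Let $J(u)$ be
the set of levels from that of $u$ to that of $\bar u^+$, both included. We call $u$ \emph{near} if
$64R_{\bar u^+}\le\reach(H)$, and \emph{far} otherwise.

\begin{lemma}\label{lem:far}
If $u$ is far, then $H$ is medium, $\omega(x)\ge R_u/r_H\ge M^{2b}$, and every level in $J(u)$ is
critical for $H$.
\end{lemma}
\begin{proof}
Since $u$ is far and $R_u/r_H\le\omega(x)$, we get from \eqref{eq:omega} that
\[
M^{10\tau/\abs{H}}<64R_{\bar u^+}/r_H\le M^{b+2}R_u/r_H\le M^{b+3+\lambda}\ .
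\]
We use $b\le2\tau/\abs{H}$ twice. First, it gives $8\tau/\abs{H}<\lambda+3$. Thus
$2\tau/\abs{H}\le\lambda$, and so $b\le\beta_*$. Second, it gives
$R_u/r_H\ge M^{4b-2}\ge M^{2b}$. In particular, every $i\in J(u)$ satisfies $i\ge2$ and
$r_H\le R_{i-2}$. The ancestors of $u$ strictly below $\bar u$ are bad, and one of them has level
$i-2$, $i-1$ or $i$.
\end{proof}

\noindent\textbf{Rule 2.}
Suppose that $u$ is far and some $i\in J(u)$ is congested for $H$. By
Lemma~\ref{lem:inflate}(a), $H$ has a rival $H'\in\cI$ at level $i$. We choose $i$ and $H'$
depending only on $u$. Let $u'$ be the node of level $i+1$ with $c_{H'}\in X_{u'}$. Then $H'$ is
present at $u'$. Moreover, $x\in N(u')$, because $\norm{x-c_{H'}}\le26R_u+132R_i\le R_{i+1}$. Apply
Lemma~\ref{lem:serve} to $H'$ and $u'$.

\medskip\noindent\textbf{Rule 3.}
Otherwise, add $f_H$ to $S_v$ for every node $v$ whose level lies in $J(u)$ and whose cell meets
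$N(u)$. Serve $x$ by $f_H$ at the node of the level of $u$ whose cell contains $x$.

\begin{lemma}\label{lem:valid}
The sets $S_v$ form a plan in which each of our components is opened at most once.
\end{lemma}
\begin{proof}
We first check admissibility. Let $v$ have level $i$. Initially, $S_v$ has at most three elements.
Suppose that Rule 3 adds $f_H$ to $S_v$ on behalf of a home $u$. Then $H\notin\cI$ and
$r_H\le R_i$. Since $c_H\in X_u$ and $X_v$ meets $N(u)$, we also have $\norm{c_H-z_v}\le32R_i$.

If $u$ is near, then $\reach(H)\ge64R_i$. Two distinct clusters of this kind would be $\tau$-close.
As $\cE\subseteq\cI$, Lemma~\ref{lem:merge}(c) shows that near homes add at most one component to
$S_v$.

If $u$ is far, then $i$ is quiet for $H$, since Rule 2 did not apply. By
Lemma~\ref{lem:critical}(b), far homes add at most $\beta_*^3$ components to $S_v$. These
components are local at $v$. Indeed, Lemma~\ref{lem:critical}(a) gives
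\[
y_H\in Y_i\cap B(z_v,34R_i)\subseteq Y_i\cap B(c_H,66R_i)\ ,
\]
and the last set has at most $\beta_*^3\lambda$ points by Lemma~\ref{lem:inflate}(b). So $y_H$ is
on the list of $v$. Moreover, \eqref{eq:omega} gives
$R_i/r_H\le M^{\beta_*+1}M^{\lambda+1}\le M^{2\lambda}$.

It remains to show that the nodes that hold a given component form a connected subtree. An extra
component is held by one node. For a cluster $C$, let $v_C$ be the lowest node $v$ with
$c_C\in X_v$ and $r^*_C\le R_v$. The sets of candidates for leader and for owner only grow towards
the root. Hence the nodes led by $C$, if there are any, form an upward path that starts at $v_C$.
The same holds for the nodes owned by $C$. Finally, each application of Rule 3 adds $f_H$ to a
connected set of nodes with top node $\bar u^+$, because $N(u)\subseteq X_{\bar u^+}$. This set
contains the node $u$, which is owned by $H$.
\end{proof}

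If two of our components happen to be the same triple, then identifying them creates no new
openings. So the plan has at most $K$ openings.

\subsection{Bound the Cost of the Plan}\label{sec:cost}

\begin{lemma}\label{lem:geometric}
$\sum_{x\in X}\varphi_x\le\sum_{C\in\cC}\abs{C}\ln r_C+\bigO(n)$.
\end{lemma}
\begin{proof}
Let $\cJ$ be the set of clusters $C\notin\cI$ that are present at some crowded node $v$ with
$12R_v\le\reach(C)$. By \eqref{eq:cell}, two such clusters at the same node would be $\tau$-close.
Hence $\abs{\cJ}\le n/(2\tau)$. For $x\in C$, put $e(x)=\beta(C)$ if $C\in\cI\cup\cJ$, and $e(x)=0$
otherwise. By Lemma~\ref{lem:inflate} and \eqref{eq:beta}, we have $\sum_xe(x)\le16n$.

We claim that every $x\in C$ with home $u$ satisfies
\begin{equation}\label{eq:point}
\varphi_x\le\ln R_u+\bigO\bigl(\omega(x)^2+e(x)\bigr)\ .
\end{equation}
Since $\ln R_u=\ln r_C+\ln\omega(x)$, the lemma then follows from \eqref{eq:omega}.

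\emph{Rule 1, where $\bar u$ is cut.} Here $\varphi_x\le\ln R_u+\bigO(1+\beta(C))$. This suffices
if $\beta(C)\le\omega(x)$. Otherwise, $\beta(C)>\omega(x)\ge1$, and \eqref{eq:beta} gives
\[
12R_{\bar u^+}\le M^{\beta(C)+2}\,\omega(x)\,r_C\le M^{4\beta(C)}r_C\le\reach(C)\ .
\]
The node $\bar u^+$ is crowded by Lemma~\ref{lem:cut}. So $C\in\cI\cup\cJ$ and $e(x)=\beta(C)$.

\emph{Rule 1, where $\bar u$ is not cut.} Here $\ell(u)=0$ or $C\in\cI$. In both cases
$r^*_C\ge M^{\ell(u)}r_C$. Thus, in Lemma~\ref{lem:serve}, we have $R/r^*_C\le M\omega(x)$ and
$\max\{R,r^*_C\}\le M^{2e(x)+1}R_u$.

\emph{Rule 2.} We have $R_i\le M^{b+1}R_u$ and $\ell(u')\le\beta(H')=b$. So
Lemma~\ref{lem:serve} is applied with $R\le M^{2b+3}R_u$. Since $H'\in\cI$ and
$r_C\le r_H\le r_{H'}\le R_i$, we also have
\[
M^{2b}r_C\le r^*_{H'}\le M^{3b+1}R_u\ .
\]
Hence $R/r^*_{H'}\le M^3\omega(x)$, and both cases of Lemma~\ref{lem:serve} give
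$\varphi_x\le\ln R_u+\bigO(b+\omega(x)^2)$. By Lemma~\ref{lem:far}, $b\le\omega(x)$.

\emph{Rule 3.} The radius of $f_H$ is $r_H\in[r_C,R_u]$. Every point of the serving cell is within
distance $40R_u$ of $y_H$. Hence $\varphi_x\le\ln R_u+1600\,\omega(x)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $n_f$ be the number of points served by $f$, and let $s_f$ be the least power of two that is at
least $n_f$. By Lemma~\ref{lem:valid}, the openings cost at most $2n+K\le3n$.

For $x\in C$, let $j(x)\ge0$ be the number of levels by which the home of $x$ lies above the lowest
node at which $C$ is present. Then $j(x)\le M^{j(x)}\le\omega(x)$. The pair $(C,j(x))$ determines
the home and the rule, and it leaves at most $4^d$ possibilities for the serving component. Label
$x$ by $C$, by $j(x)$ and by one of these possibilities. The partition by serving components is a
coarsening of the partition by labels. Apply Gibbs' inequality to the latter, with the
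probabilities $\frac{\abs{C}}{n}\,2^{-j-1}\,4^{-d}$. This gives
\[
\sum_fn_f\ln\frac{n}{s_f}\le\Ent(\cC)+\sum_{x\in X}\bigl((j(x)+1)\ln2+d\ln4\bigr)
=\Ent(\cC)+\bigO(nd)\ .
\]
Adding $d$ times the bound of Lemma~\ref{lem:geometric}, we see that the plan costs at most
$\val(\cC)+\bigO(nd)$. Lemma~\ref{lem:merge}(a) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:soft}}

We turn an arbitrary mixture into one whose complete-data cost is not much larger than the MLE cost
of the original. (See \cite{KMN97} for an earlier comparison of hard and soft assignments.)
\begin{itemize}
\item In Section~\ref{sec:predict} we show that the logarithm of the ratio between a Gaussian and
the whole mixture is, on average, within $\bigO(d)$ of a number that depends only on the Gaussian.
\item In Section~\ref{sec:race} we draw new weights from an exponential race. This is the
construction behind the strong functional representation lemma of Li and El Gamal \cite{LE18}.
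Their loss is the logarithm of a mutual information, which can grow with $K$. The first step
removes this dependence.
\end{itemize}
For a mixture $\theta$, write
\[
g_k(x)=\cN_d(x|\mu_k,\sigma_k^2)\ ,\quad g=\sum_kw_kg_k\ ,\quad p_k=\frac{w_kg_k}{g}\ ,\quad
D_k(x)=\frac{\norm{x-\mu_k}^2}{\sigma_k^2}\ .
\]
Let $x$ be uniform in $X$. Given $x$, let the index $Z$ equal $k$ with probability $p_k(x)$. Put
$Q=\E\,D_Z(x)$.

\subsection{Predict the Density Ratios}\label{sec:predict}

Doubling all variances multiplies $g(x)$ by $2^{-d/2}\sum_kp_k(x)e^{D_k(x)/4}$. If $Q>2d$, then by
Jensen's inequality this lowers $\cL^{\mix}_X$ by at least $nd(1-\ln2)/2$. The cost is bounded from
below. So after finitely many doublings we have $Q\le2d$, and the cost has not increased. From now
on we assume $Q\le2d$.

\begin{lemma}\label{lem:predict}
There are numbers $\alpha_k$ with
$\E\,\abs*{\ln\frac{g_Z(x)}{g(x)}-\alpha_Z}\le\frac{11}{2}Q+2\ln2\le13d$.
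\end{lemma}
\begin{proof}
Number the Gaussians so that $\sigma_1\ge\sigma_2\ge\cdots$. With
$\eta_k=(2\pi\sigma_k^2)^{-d/2}$, define
\[
F_k=\sum_{j\le k}w_j\eta_j\exp\left(-\frac{\norm{\mu_k-\mu_j}^2}{\sigma_j^2}\right),\qquad
\alpha_k=\ln\frac{\eta_k}{F_k}\ .
\]
Fix $x$, and let $A_k=\sum_{j\le k}p_je^{-3D_j/2}\le1$. For $j\le k$, the triangle inequality and
$\sigma_j\ge\sigma_k$ give
\[
\tfrac12D_j-D_k\le\norm{\mu_k-\mu_j}^2/\sigma_j^2\le2D_j+2D_k\ .
\]
Hence $e^{-2D_k}A_k\le F_k/g\le e^{D_k}$. Since $\ln(g_k/g)-\alpha_k=\ln(F_k/g)-D_k/2$, we obtain
\[
\abs{\ln(g_k/g)-\alpha_k}\le\tfrac52D_k+\ln(1/A_k)\ .
\]
With $A_0=0$, we have
\[
\sum_kp_k\frac{e^{-3D_k/2}}{\sqrt{A_k}}=\sum_k\frac{A_k-A_{k-1}}{\sqrt{A_k}}
\le2\sum_k\bigl(\sqrt{A_k}-\sqrt{A_{k-1}}\bigr)\le2\ .
\]
By Jensen's inequality, $\sum_kp_k\ln(1/A_k)\le3\sum_kp_kD_k+2\ln2$. Now average over $x$.
\end{proof}

\subsection{Draw New Weights}\label{sec:race}

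Let the $T_k$ be independent exponential random variables with rates $w_k$, independent of $x$.
With the probability density $\psi(y)=\frac{1}{30d}e^{-\abs{y}/(15d)}$, put
\[
W_k=\frac{\psi(\ln T_k-\alpha_k)}{T_k}\ ,\qquad W=\sum_kW_k\ ,\qquad w'_k=\frac{W_k}{W}\ .
\]
We have $\E\,W_k=\int_0^\infty w_ke^{-w_ky}\,\psi(\ln y-\alpha_k)\,\frac{dy}{y}\le w_k$. Hence
$\E\ln W\le0$.

Given $x$, the variables $T_k/g_k(x)$ are independent and exponential with rates $w_kg_k(x)$. So
the index of their minimum has distribution $(p_k(x))_k$, and we take it as $Z$. Moreover,
$V=g(x)T_Z/g_Z(x)$ is exponential with rate one. Thus $\E\ln V<-\frac12$ and $\E\abs{\ln V}\le2$.
By Lemma~\ref{lem:predict},
\[
\E\abs{\ln T_Z-\alpha_Z}\le2+13d\le15d\ .
\]
Therefore,
\[
\E\ln\frac{g(x)}{w'_Z\,g_Z(x)}
=\E\left[\ln W+\ln V+\ln(30d)+\frac{\abs{\ln T_Z-\alpha_Z}}{15d}\right]
\le\ln(30d)+\frac12\le\ln d+4\ .
\]
Since $\max_kw'_kg_k(x)\ge w'_Zg_Z(x)$, some outcome of the $T_k$ gives a mixture $\theta'$ with
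$\cL_X(\theta')\le\cL^{\mix}_X(\theta)+n(\ln d+4)$. This proves Theorem~\ref{thm:soft}.\qed

\section{Proof of Theorem~\ref{thm:hard}}

The theorem is a short consequence of the hardness of $K$-means due to Awasthi, Charikar,
Krishnaswamy and Sinop \cite{ACKS15}. For a graph with $d$ vertices and $n$ edges, let
$X\subset\IR^d$ contain the point $e_u+e_v$ for each edge $uv$. Their reduction shows that, for
some constant $\varepsilon>0$ and given $K\le d$, it is NP-hard to distinguish whether the optimal
$K$-means cost $\mathrm{km}(X,K)$ is at most $n-K$ or at least $n-K+\varepsilon n$. (Their gap is
$\Omega(K)$, where $K$ is the target size of a vertex cover. Their graphs have bounded degree, so
$K=\Omega(n)$.)

We do not rescale this instance, and we put $\sigma_0^2=2/d$. All points have squared norm $2$, so
every cluster has empirical variance at most $2/d$ per coordinate. Its best feasible variance is
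therefore $\sigma_0^2$. The optimal weights of a partition contribute between $0$ and
$n\ln K\le n\ln d$. Together with \eqref{eq:trivial}, this shows that both $\OPT(X,K)$ and
$\OPT^{\mix}(X,K)$ are within $n\ln d$ of
\[
\frac{nd}{2}\ln(2\pi\sigma_0^2)+\frac d4\,\mathrm{km}(X,K)\ .
\]
In the two cases, this quantity differs by at least $\varepsilon nd/4$. Once $d$ exceeds a
constant, an additive error of $\varepsilon nd/16$ suffices to tell them apart.\qed

\section{Special Cases}

\subsection{Well-Defined Instances}

In \cite{BBB16}, the points are required to have squared distances at least $4d/\pi$, and a
partition is called well-defined if each of its clusters has at least two points. It is shown there
that the clusters then have variance at least $1/(2\pi)$. So the optimal cost $\OPT_{wd}(X,K)$ of a
well-defined partition is at least $nd/2$. Theorem~\ref{thm:main} with $\sigma_0^2=1/(2\pi)$ gives
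the following, without any balance condition.

\begin{corollary}
For these instances and every $K\le n/2$, one can compute in polynomial time a mixture $\theta$ of
at most $K$ spherical Gaussians with
\[
\cL_X(\theta)\le\OPT_{wd}(X,K)+\gamma\,nd\le(1+2\gamma)\,\OPT_{wd}(X,K)\ .
\]
\end{corollary}

\subsection{Uniform Weights and General Metrics}

The UCMLE problem of \cite{BBB16} omits the weights from the complete-data cost. For this objective
our algorithm does not need Euclidean geometry. For a subset $C$ of a finite metric space
$(X,\mathrm{dist})$, let
\[
r(C)^2=\max\Bigl\{1,\ \min_{c\in X}\frac{1}{\abs{C}}\sum_{x\in C}\mathrm{dist}(x,c)^2\Bigr\}\ .
\]

\begin{corollary}
UCMLE with variances at least $\sigma_0^2$ can be approximated in polynomial time within an
additive error $\bigO(nd)$. In every finite metric space, the minimum of
$\prod_{C\in\cC}r(C)^{\abs{C}/n}$ over all partitions $\cC$ into at most $K$ clusters can be
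approximated in polynomial time within an absolute constant factor.
\end{corollary}
\begin{proof}
Drop $\Ent$, the terms $\ln(n/s_f)$ and the costs of the openings from the proof of
Theorem~\ref{thm:main}. This gives the first claim.

The bound $4^d$ was needed only for the dropped terms. Apart from it, Sections~\ref{sec:tree}
to~\ref{sec:cost} use only the triangle inequality. In a metric space, moving a center to the
nearest point of $C$ at most doubles its distance to each point of $C$, so $r_C=\bigO(r(C))$. Hence
the algorithm, run with $d=1$, finds at most $K$ components such that
\[
\sum_{x\in X}\min_f\left(\ln r_f+\frac{\mathrm{dist}(x,c_f)^2}{r_f^2}\right)
\le\min_{\cC}\sum_{C\in\cC}\abs{C}\ln r(C)+\bigO(n)\ .
\]
Assign each point to a component that attains its minimum. For $r\ge1$ and $S\ge0$ we have
$\ln\max\{1,\sqrt S\}\le\ln r+S/r^2$. So the left side is at least $\sum_C\abs{C}\ln r(C)$ for the
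resulting partition.
\end{proof}

\end{document}
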